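# Community Recovery in Hypergraphs: Exact Error Asymptotics and the Critical Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized Censored Block Model (CBM), $n$ binary labels must be recovered from noisy parities on a random $d$-uniform hypergraph. For $d$ growing with $n$, Ahn, Lee and Suh determined the required number of samples up to a constant factor. We determine the optimal error probability itself up to a factor $1+o(1)$, for every fixed noise level in $(0,1/2)$, every $2\le d\le n/2$ and every subquadratic sample size. The formula yields the sharp threshold and the full critical window, where the success probability is the product of a Gumbel and a Gaussian distribution function. Once $d$ exceeds an explicit multiple of $\log n$, we obtain the sample complexity up to an additive constant. In that range, no nonadaptive choice of binary measurements saves more than a constant number of samples.**

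## I. Introduction

Many clustering tasks come with evidence about groups of objects rather than pairs. The generalized CBM of Ahn, Lee and Suh [1] is a basic model of such evidence. Each of $n$ nodes carries a hidden bit. Each $d$-set of nodes is sampled with probability $p$, and a sampled set reports the parity of its bits, flipped with probability $\theta$.

Let $M=p\binom nd$ and $I=(\sqrt{1-\theta}-\sqrt\theta)^2$. The main theorem of [1] says that the optimal error probability $P_e$ is $O(n^{-\epsilon})$ if
$$M\ge(1+\epsilon)\max\Big\{\frac52\cdot\frac{n\log n}{Id},\ \frac{5n\log2}{I}\Big\},$$
and that $P_e\not\to0$ if $M\le(1-\epsilon)M^*$, where
$$M^*=\max\Big\{\frac{n\log n}{Id},\ \frac{n}{1-H(\theta)}\Big\}.$$
This leaves open the location of the transition, its shape, and the size of $P_e$ beyond it. We settle all three for fixed $0<\theta<1/2$:

- $P_e\sim1-e^{-\lambda}(1-\rho)$, where $\lambda$ accounts for single-node errors and $\rho$ for the errors of an ideal random code. Both are explicit, and the formula remains valid when $P_e$ is exponentially small.
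- The threshold is $M^*$ for every $d$. The transition has Gumbel shape for small $d$ and Gaussian shape for large $d$. The change occurs near $d_0=(1-H(\theta))\log n/I$.
- For $d\ge\frac32d_0$, the number of samples needed for a prescribed error probability is determined up to $O(1)$.

After discussing channel coding and earlier work, we set up the problem in Sec. II and state the results in Sec. III. Sec. IV proves the main theorem, Sec. V proves its corollaries, and Sec. VI concludes. The technical lemmas are proved in the Appendix.

### A. Connection with channel coding

As observed in [1], the sampled parities form a codeword of a low-density generator matrix (LDGM) code, sent over a binary symmetric channel (BSC). The result of [1] gives this code a positive rate when $d=\Omega(\log n)$.

Our results show that $d\ge d_0$ suffices to reach capacity and the optimal $\sqrt n$ correction, and that $d\ge\frac32d_0$ suffices for the optimal $\log n$ correction. The comparison is with arbitrary codes having the same binomially distributed length.

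### B. Related Work

For $d=2$, the sharp threshold is due to Abbe et al. [3] and Hajek et al. [4]. Fei and Chen [5] refined the sufficient condition to second order. Sharp thresholds for bounded $d$ appear in [1], [2], and for bounded mixed sizes in Kim and Chung [6]. For growing $d$, the best bounds we know for this model are those above, which reappear as [2, Theorem 3]. Recent work on noisy XOR, such as [7], concerns the tradeoff between samples and running time.

Capacity-achieving sparse generator matrices were studied by Kakhaki et al. [8] and Pang et al. [9]. The latter obtain logarithmic weight with a different ensemble, with a constant that may grow as the rate approaches capacity.

Several of our tools come from earlier work.

- The reduction of exact recovery to single-node majority tests, with its $\log\log n$ correction, follows the treatment of the stochastic block model by Mossel, Neeman and Sly [10].
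- Conditioning on the noise weight, the truncated union bound and the sphere-counting converse are classical. Polyanskiy, Poor and Verdú [11] obtained the third-order expansion for unrestricted codes on the BSC, and (15) below is its random-length version.
- Exact error asymptotics for independent codewords are given by Honda [12]. The exact exponent for dense random linear codes is given by Domb et al. [13].

The new work lies in showing that the sparse code behaves like an ideal one away from the truth, and in finding the joint effect of the two kinds of error to relative accuracy $o(1)$.

### C. Notations

Logarithms are natural, except that the binary entropy $H$ is in bits. The standard normal distribution function is $\Phi$, and $f\sim g$ means $f/g\to1$. We identify $x\in\mathbb F_2^n$ with its support, write $|x|$ for its weight, and put $\|x\|=\min\{|x|,n-|x|\}$. The unit vectors are $\mathbf e_i$ and the all-one vector is $\mathbf 1$. The letters $c,A$ denote positive constants, independent of $n$, that may change from line to line. Inequalities are asserted for large $n$.

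## II. Problem Formulation

### A. Sampling Model: the Generalized CBM

Fix $\theta\in(0,1/2)$. Let $2\le d\le n/2$ and $p\in(0,1]$ depend arbitrarily on $n$. Each of the $N=\binom nd$ subsets $E\subset[n]$ of size $d$ is sampled independently with probability $p$. The decoder sees every sampled $E$ together with
$$Y_E=\Big[\bigoplus_{i\in E}X_i\Big]\oplus Z_E,$$
where the $Z_E$ are independent Bernoulli$(\theta)$ variables. The expected sample size is $M=pN$ and the expected degree is $\Delta=Md/n$.

For even $d$, the vectors $X$ and $X+\mathbf 1$ are indistinguishable. We therefore regard $X$ as an element of $\Omega$, where $\Omega=\mathbb F_2^n$ for odd $d$ and $\Omega=\mathbb F_2^n/\{\mathbf 0,\mathbf 1\}$ for even $d$. In the even case we fix representatives of weight at most $n/2$.

### B. Our Goals

**Definition 1.** $P_e$ is the minimum, over possibly randomized decoders, of the maximum over $X\in\Omega$ of the probability of not returning $X$. For $\epsilon\in(0,1)$, the *sample complexity* $M_\epsilon$ is the least $M$ for which $P_e\le\epsilon$.

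We seek the asymptotics of $P_e$ and $M_\epsilon$. Note that $P_e$ is continuous in $p$. It is also nonincreasing in $p$, since a decoder may discard samples.

## III. Main Results

Put
$$\gamma=\sqrt{\frac{\theta}{1-\theta}},\qquad \kappa=\frac{1+\gamma}{2(1-\gamma)\sqrt{2\pi(1-I)}},\qquad \lambda=\frac{\kappa n}{\sqrt\Delta}\,(1-pI)^{\binom{n-1}{d-1}}.\tag{1}$$
Let $m$ be the number of samples and $w$ the number of flipped samples. Thus $m$ is $\mathrm{Bin}(N,p)$ and, given $m$, $w$ is $\mathrm{Bin}(m,\theta)$. Define
$$\mu=\frac{|\Omega|}{2^m}\sum_{j\le w}\binom mj,\qquad \nu=\frac{|\Omega|}{2^m}\binom mw,\qquad g=e^{-\mu}\,\frac{e^\nu-1}{\nu},\qquad \rho=1-\mathbb Eg.\tag{2}$$
Here $g$ is the probability of correct decoding when the numbers of strictly better and of tied codewords are independent Poisson variables with means $\mu-\nu$ and $\nu$.

**Theorem 1.** *Fix $\theta\in(0,1/2)$. For all sequences $d,p$ with $2\le d\le n/2$ and $M=o(n^2)$,*
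$$P_e=(1+o(1))\big(1-e^{-\lambda}(1-\rho)\big).\tag{3}$$

Since $M^*=O(n\log n)$, the hypothesis on $M$ reaches far beyond the threshold. It cannot be weakened to $M=O(n^2)$; see the remark after the proof of Lemma 5.

To describe the transition, let
$$C=(1-H(\theta))\log2,\qquad V=(1-\theta)\log^2(2-2\theta)+\theta\log^2(2\theta).$$

**Corollary 1.** *For all $2\le d\le n/2$ and all $p$,*
$$1-P_e=\exp\Big(-\frac{\kappa ne^{-I\Delta}}{\sqrt\Delta}\Big)\,\Phi\Big(\frac{MC-n\log2}{\sqrt{MV}}\Big)+o(1).\tag{4}$$
*In particular, for fixed $\epsilon>0$, $P_e\to1$ if $M\le(1-\epsilon)M^*$, and $P_e\to0$ if $M\ge(1+\epsilon)M^*$. In the latter case, $P_e\sim\lambda$ provided that $d=o(n)$ and $M=o(n^2)$.*

Thus the gap in [1] closes at the lower bound, and the converse becomes a strong converse. For the sample complexity, put
$$\tau=\frac1{1-H(\theta)},\qquad\sigma=\frac{\sqrt{\tau V}}{C},\qquad\lambda^*=\frac{\kappa ne^{-I\tau d}}{\sqrt{\tau d}}.$$

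**Corollary 2.** *Fix $\epsilon\in(0,1)$, and let $\ell_\epsilon=-\log(1-\epsilon)$ and $z_\epsilon=\Phi^{-1}(1-\epsilon)$. Suppose that $\lambda^*\to\ell\in[0,\infty]$.*

*(i) If $\ell\ge\ell_\epsilon$, then*
$$M_\epsilon=\frac n{Id}\Big(\log n-\frac12\log\log n+\log\frac{\kappa\sqrt I}{\ell_\epsilon}+o(1)\Big).$$

*(ii) If $\ell<\ell_\epsilon$, then $M_\epsilon=\tau n+\sigma\sqrt n\,\big(\Phi^{-1}((1-\epsilon)e^{\ell})+o(1)\big)$.*

*(iii) If $\ell=0$, then more precisely*
$$M_\epsilon=\tau n+\sigma z_\epsilon\sqrt n-\frac{\log n}{2C}+(1+o(1))\frac{\sigma(1-\epsilon)}{\Phi'(z_\epsilon)}\sqrt n\,\lambda^*+O(1).\tag{5}$$

*Moreover, if the $m$ parities are replaced by any $m$ nonadaptively chosen binary functions of $X$, error probability $\epsilon$ still requires $M\ge\tau n+\sigma z_\epsilon\sqrt n-\frac{\log n}{2C}-O(1)$.*

The fourth term of (5) is therefore the cost of using random hyperedges of size $d$. It equals $n^{3/2-k+o(1)}$ when $d\sim kd_0$ with $k>1$. It is bounded exactly when
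$$I\tau d\ge\tfrac32\log n-\tfrac12\log\log n-O(1).$$

## IV. Proof of the Main Theorem

The maximum likelihood (ML) decoder with uniform tie-breaking is optimal for the uniform prior, and by linearity its error probability does not depend on $X$. It therefore attains $P_e$, and we may take $X=\mathbf 0$.

Give each $d$-set $E$ a *mark* $\xi_E$, equal to $0$ if $E$ is not sampled, $+1$ if it is sampled and not flipped, and $-1$ if it is flipped. The marks are independent. Put
$$S(x)=\sum_{E:\,|E\cap x|\text{ odd}}\xi_E,\qquad S_i=S(\mathbf e_i).$$
Call a nonzero $x\in\Omega$ a *rival* if $S(x)\le0$. Given the marks, ML succeeds with probability $s$, where $s=0$ if some $S(x)<0$, and $s=1/(1+\#\text{rivals})$ otherwise. Hence $P_e=1-\mathbb Es$. The single-node analogue of $s$ is
$$s_1=\prod_{i=1}^n(1-\varphi_i),\qquad\varphi_i=1\{S_i<0\}+\tfrac12\,1\{S_i=0\}.$$

Let $N_x$ be the number of $d$-sets meeting $x$ in an odd number of points, and let $K_x=1-2N_x/N$. We write $N_k,K_k$ when $|x|=k$. In particular $pN_1=\Delta$ and $K_1=1-2d/n$.

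**Lemma 1.** *For $x\in\Omega$:*

*(a) $|K_x|\le e^{-\|x\|d/(16n)}$ and $N_x\ge\frac N{70}\min\{1,|x|d/n\}$.*

*(b) $|K_x|\le(e|u|+e\sqrt{d/n})^d$, where $u=1-2|x|/n$.*

*(c) $|K_x|\le(K_1+3/\sqrt n)^2$ if $2\le\|x\|\le\sqrt n$.*

*(d) $N_x\ge|x|N_1(1-|x|d/n)$.*

**Sums of marks.** Since $M=o(n^2)$, we have $p\to0$. Put $b=1-pI$. Then $\mathbb E\gamma^{\xi_E}=b$ and $\mathbb E\gamma^{2\xi_E}=1$, so Markov's inequality gives
$$\Pr(S(x)\le0)\le b^{N_x},\qquad\Pr(S_1\le0,\ S_2\le0)\le b^{N_2}.\tag{6}$$
If $\Sigma$ is a sum of $L$ marks and $pL\to\infty$, then
$$\Pr(\Sigma<0)+\tfrac12\Pr(\Sigma=0)\sim\kappa\, b^L/\sqrt{pL}.\tag{7}$$
Indeed, tilting each mark by $\gamma^{\xi}/b$ makes it symmetric, and nonzero with probability $\tilde p=p(1-I)/b$. By Fourier inversion,
$$\Pr(\Sigma=-j)=b^L\gamma^j\cdot\frac1{2\pi}\int_{-\pi}^{\pi}(1-\tilde p+\tilde p\cos t)^L\cos(jt)\,dt.$$
The last factor is largest at $j=0$, and is asymptotic to $(2\pi\tilde pL)^{-1/2}$ for each fixed $j$. Dominated convergence gives (7).

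**Standing assumptions.** It suffices to prove (3) along a subsequence of any given subsequence. The cases $M<n/2$ and $\lambda\to\infty$ are treated at the end of Sec. IV-B. Elsewhere, including in Lemmas 2–6, we assume
$$M\ge n/2,\qquad\lambda=O(1),\qquad d/n\to\alpha\in[0,1/2].$$
Put $a=-N_1\log b\sim I\Delta$, so that $\lambda=\kappa ne^{-a}/\sqrt\Delta$. Then
$$a\ge(1-o(1))\log n,\qquad\lambda\ge e^{-a}\ge e^{-0.6IM},\qquad n\,\mathbb E\varphi_1\sim\lambda.$$
If $\alpha=0$, then $a=o(M)$, so every term of size $e^{-cM}$ is $o(\lambda)$.

**Typical noise.** Let $\mathcal T=\{m\le3M,\ m-2w\ge c_0M\}$, where $c_0=I/(5\log(1/\gamma))$. As $m-2w=\sum_E\xi_E$, Chernoff bounds give
$$\Pr(\mathcal T^c)\le e^{-M}+\gamma^{-c_0M}b^N\le2e^{-0.8IM}\le e^{-cn}\lambda.\tag{8}$$
On $\mathcal T$ we have $m=\Theta(M)$ and $w/m\le1/2-c$. The terms defining $\mu$ then grow geometrically, so $\nu\le\mu\le A\nu$. From (2) and $g=\int_0^1e^{-(\mu-t\nu)}dt$, we always have
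$$c\min\{1,\mu\}\le1-g\le\min\{1,\mu\},\qquad g\le1/\nu.\tag{9}$$
Let $\Gamma=\{\mu\ge1\}$ and $R=\mathbb E\min\{\mu,1/\mu\}$. By (8) and (9),
$$\rho=\Pr(\Gamma)+O(R)+o(\lambda).\tag{10}$$

**Lemma 2.** *$R=O(n^{-1/2})$. If $\alpha=0$, then also $R=o(\lambda+\Pr(\Gamma))$.*

We write $\Pr_*$ and $\mathbb E_*$ for conditioning on $(m,w)$.

### A. Achievability

**The case $\alpha=0$.** We may assume that $M/n\to\infty$ or $M=O(n)$. In the first case, call every $x$ *near*. In the second, call $x$ near if $\|x\|\le\delta n$ and *far* otherwise, where $\delta\in(0,1/2)$ is fixed with $H(\delta)\log2<I/2800$.

Call $x$ *linked* if some sampled hyperedge contains two points of $x$. Let $\mathcal F$ be the event that at least one of the following holds:

- some near rival is linked;
- two nodes with $S_i\le0$ and $S_j\le0$ lie in a common sampled hyperedge;
- $m=0$.

**Lemma 3.** *If $\alpha=0$, then $\Pr(\mathcal F)=o(\lambda)$, and on $\mathcal T$ we have $\Pr_*(\text{there is a far rival})\le A\mu$.*

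**Lemma 4.** *If $\alpha=0$, then*
$$\mathbb E[(1-s_1)1_{\Gamma^c}]=(1-e^{-\lambda})\Pr(\Gamma^c)+o(\lambda)+O(\Pr(\Gamma)/n).$$

We claim that
$$\text{outside }\mathcal F,\quad s\le s_1,\quad\text{with equality if there is no far rival.}\tag{11}$$
If some $S_i<0$, both sides vanish. Otherwise let $Q=\{i:S_i=0\}$. No sampled hyperedge contains two nodes of $Q$, so every $x\subset Q$ has $S(x)=0$. These subsets are distinct in $\Omega$, because $m\ge1$ forces $Q\ne[n]$. Thus $s\le2^{-|Q|}=s_1$. If there is no far rival, every rival $x$ is unlinked. Then $S(x)=\sum_{i\in x}S_i$, which forces $x\subset Q$. This proves (11).

Bound $1-s$ by $1$ on $\Gamma$, and use (11) on $\Gamma^c$. Lemmas 3 and 4 give
$$\begin{aligned}P_e&\le\Pr(\Gamma)+\mathbb E[(1-s_1)1_{\Gamma^c}]+A\,\mathbb E[\mu1_{\Gamma^c}]+o(\lambda)\\&\le1-e^{-\lambda}\Pr(\Gamma^c)+AR+o(\lambda)+O(\Pr(\Gamma)/n).\end{aligned}\tag{12}$$
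Since $\lambda$ is bounded, $1-e^{-\lambda}\Pr(\Gamma^c)\ge c(\lambda+\Pr(\Gamma))$. Lemma 2 and (10) now give the upper bound in (3).

**The case $\alpha>0$.** Here $\lambda\le e^{-cn}$, so (3) is equivalent to $P_e\sim\lambda+\rho$. Call $x$ *generic* if $\|x\|\ge\sqrt n$. Call it *exceptional* if it is not zero, not a unit vector and not generic.

Let $U$ and $U'$ count the generic $x$ with $S(x)<0$ and $S(x)=0$ respectively, and put $s_2=1\{U=0\}/(1+U')$. Let $\mathcal F'$ be the event that there is an exceptional rival, or that there are two rivals at least one of which is a unit vector.

**Lemma 5.** *If $\alpha>0$, then $\Pr(\mathcal F')\le e^{-cn}(\lambda+\rho)$ and $\mathbb E(1-s_1)=\lambda+o(\lambda+\rho)$.*

**Lemma 6.** *If $\alpha>0$, then $\mathbb E(1-s_2)=\rho+o(\lambda+\rho)$, and on $\mathcal T$ we have $\mathbb E_*(1-s_2)\le2\mu$.*

Outside $\mathcal F'$, either all rivals are generic or the only rival is a unit vector. In both cases
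$$1-s=(1-s_1)+(1-s_2).\tag{13}$$
Hence $P_e\le\mathbb E(1-s_1)+\mathbb E(1-s_2)+\Pr(\mathcal F')=(1+o(1))(\lambda+\rho)$.

### B. Converse

Consider any encoding of $\Omega$ into $\mathbb F_2^m$ and any decoder, with $X$ uniform and the noise uniform among vectors of weight $w$. Each pair consisting of a message and a received word has probability at most $1/(|\Omega|\binom mw)$. The decoder returns one message for each of the $2^m$ received words, so it succeeds with probability at most $1/\nu$. In particular,
$$\mathbb E_*s\le1/\nu,\qquad\text{and so}\qquad\mathbb E[s1_\Gamma]\le AR+\Pr(\mathcal T^c).\tag{14}$$

If $\alpha=0$, use (14) on $\Gamma$ and (11) on $\Gamma^c$ to obtain
$$P_e\ge\Pr(\Gamma)+\mathbb E[(1-s_1)1_{\Gamma^c}]-AR-o(\lambda).$$
By Lemma 4 this matches (12), with error terms of the same form.

If $\alpha>0$, then (13) gives
$$P_e\ge\mathbb E(1-s_1)+\mathbb E(1-s_2)-2\Pr(\mathcal F')=(1-o(1))(\lambda+\rho).$$

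Two cases remain, and in each we show that both sides of (3) tend to $1$.

If $M<n/2$, then $m\le3n/4$ with probability tending to $1$, and on this event $\nu\ge2^{n/4-1}$. The bounds $\mathbb E_*s\le1/\nu$ and $g\le1/\nu$ give $P_e\to1$ and $\rho\to1$.

If $\lambda\to\infty$, fix $L>0$ and increase $p$ until $\lambda=L$. This happens before $I\Delta=2\log n$, so the new $M$ is $O(n\log n)$. Monotonicity and the cases already proved give $P_e\ge1-e^{-L}-o(1)$. As $L$ is arbitrary, $P_e\to1$. ∎

## V. Proofs of the Corollaries

We first show that, for $n/2\le M=o(n^2)$,
$$\Pr(\Gamma^c)=\Phi\Big(\frac{MC-n\log2+\frac12\log M}{\sqrt{MV}}\Big)+O(n^{-1/2}+p).\tag{15}$$
Let $W=(m-w)\log(2-2\theta)+w\log(2\theta)$, and let $f$ be the $\mathrm{Bin}(m,\theta)$ mass function. Then $\nu=|\Omega|e^{-W}f(w)$.

Fix a small $\eta>0$. Outside an event of probability $e^{-cM}$, we have $M/2\le m\le3M$ and $|w-\theta m|\le\eta m$. In this range $\mu=\Theta(\nu)$, and Stirling's formula gives $f(w)=\Theta(M^{-1/2}e^{-D})$, where $D=m\,D_{\rm KL}(w/m\,\|\,\theta)\ge0$. With $W_0=n\log2-\frac12\log M$, it follows that
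$$\log\mu=W_0-W-D+O(1).$$
So $\Gamma^c$ and $\{W>W_0\}$ can differ only when $|W-W_0|\le D+A$.

Given $m$, $W$ is affine in $w$ with a fixed nonzero slope. The last condition therefore implies $D\ge c|w-w_1|-A$ for some $w_1=w_1(m)$. Such $w$ have total probability at most $AM^{-1/2}\sum_we^{-c|w-w_1|}=O(n^{-1/2})$.

Finally, $W$ is a sum of $N$ i.i.d. terms with mean $pC$, variance $pV-p^2C^2$ and third absolute central moment $O(p)$. The Berry–Esseen theorem gives (15).

**Proof of Corollary 1.** Put $\lambda_0=\kappa ne^{-I\Delta}/\sqrt\Delta\ge\lambda$. If $I\Delta\le2\log n$, then $p\Delta=\Delta^2/N_1\to0$ and $\lambda\sim\lambda_0$. Otherwise both tend to $0$. Thus $e^{-\lambda}-e^{-\lambda_0}\to0$.

If $M<n/2$ or $\lambda\to\infty$, both sides of (4) tend to $0$. Otherwise, for $M\le n^{3/2}$, (4) follows from Theorem 1, (10), Lemma 2 and (15). For larger $M$, both sides tend to $1$ by monotonicity. The threshold statements follow from (4).

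For the last claim, note that $\mu\le A2^ne^{-W}$ on $\mathcal T$. If $MC\ge(1+\epsilon)n\log2$, Bernstein's inequality gives $\Pr(\Gamma)\le e^{-cM}$. When $d=o(n)$, (10) and Lemma 2 then give $\rho=o(\lambda)$. ∎

**Proof of Corollary 2.** (i) Take $I\Delta=\log n-\frac12\log\log n+\log(\kappa\sqrt I)+y$ with $y$ fixed, so that $\lambda_0\to e^{-y}$. If $e^{-y}>\ell_\epsilon$, then (4) gives $P_e>\epsilon$.

Suppose that $e^{-y}<\ell_\epsilon\le\ell$. As a function of $\Delta\ge1$, $\log\lambda_0$ is decreasing with bounded derivative, and it equals $\log\lambda^*$ at $\Delta=\tau d$. Hence $\Delta-\tau d\ge c$, and $M/(\tau n)=\Delta/(\tau d)\ge1+c/\log n$. The Gaussian factor in (4) then tends to $1$, so $P_e<\epsilon$. Monotonicity proves (i).

(ii) Suppose that $M=\tau n+O(\sqrt n)$. If $d\le\log^2n$, then $\Delta=\tau d+o(1)$ and $\lambda\sim\lambda_0\sim\lambda^*$. Otherwise all three are $O(1/n)$. At $M=\tau n+\sigma y\sqrt n$, (4) therefore gives $1-P_e\to e^{-\ell}\Phi(y)$, which proves (ii).

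(iii) Write $M_\epsilon=\tau n+\sigma y\sqrt n-\frac{\log n}{2C}$. By (ii), $y\to z_\epsilon$. At this sample size,
$$1-P_e=e^{-\lambda}\Pr(\Gamma^c)+o(\lambda)+O(n^{-1/2}).$$
For $\alpha=0$, this follows from (12), its matching lower bound and Lemma 2. For $\alpha>0$, it holds because $\lambda\le e^{-cn}$, while (13), (14) and Lemmas 5 and 6 give $|P_e-\Pr(\Gamma)|\le AR+e^{-cn}$.

By (15), $\Pr(\Gamma^c)=\Phi(y)+O(n^{-1/2})$. Since $P_e=\epsilon$ by continuity,
$$\Phi(y)-\Phi(z_\epsilon)=(1+o(1))(1-\epsilon)\lambda^*+O(n^{-1/2}).$$
The mean value theorem gives (5).

Finally, (14) holds for every encoding. Every scheme thus has error tending to $1$ if $M<n/2$, and error at least $\Pr(\Gamma)-O(n^{-1/2})$ if $n/2\le M=O(n)$. Here we use that the proof of $R=O(n^{-1/2})$ needs only $M\ge n/2$. Inverting (15) gives the stated lower bound. ∎

## VI. Conclusion

To relative accuracy $o(1)$, recovery in the generalized CBM fails for one of two reasons: a single node loses or ties its majority vote, or the noise would defeat an ideal random code. This description gives the threshold and the critical window for every $d$, and the sample complexity up to $O(1)$ for $d\ge\frac32d_0$. We have not treated $\theta=0$, noise levels that vary with $n$, or efficient decoding.

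## Appendix: Proofs of the Lemmas

We begin with three facts used repeatedly.

First, under $\Pr_*$ we may fix the noise vector $Z\in\mathbb F_2^m$, of weight $w$, and draw the $m$ hyperedges uniformly without replacement. Let $G$ be their $m\times n$ incidence matrix, and let $B=\{v\in\mathbb F_2^m:|v|\le w\}$. Then $S(x)=|Z+Gx|-w$ and $\mu=|\Omega||B|2^{-m}$. If $m^2=o(N)$, independent draws are distinct with probability $1-o(1)$, so upper bounds may be computed for independent hyperedges at the cost of a factor $2$. On $\mathcal T$, this applies if $\alpha>0$. It also applies if $M=O(n)$, since then $d\ge c\Delta\to\infty$.

Second, in these two situations, a Chernoff bound with $t=(m-2w)/(2m)$ gives, on $\mathcal T$,
$$\Pr{}_*(S_1\le0)\le2\exp\Big(\frac dn\big(t^2m-t(m-2w)\big)\Big)\le2e^{-c\Delta}.\tag{16}$$

Third, $\mu/|\Omega|$ is the probability that a uniformly random subset of the samples has mark sum at most $0$. Hence
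$$\mathbb E\mu=|\Omega|\Pr(\Sigma'\le0)\le2^ne^{-IM/2},\tag{17}$$
where $\Sigma'$ is a sum of $N$ marks with sampling probability $p/2$.

### Proof of Lemma 1

We have $K_x=\mathbb E(-1)^{|E\cap x|}$ for a uniform $d$-set $E$. Complementing $x$ multiplies $K_x$ by $(-1)^d$. Put $k=\|x\|$.

(a) The law of the intersection size is symmetric in the two set sizes. Let $j=\min\{k,d\}$ and $l=\max\{k,d\}$. Fix an $l$-set, and generate a uniform $j$-set by drawing $j$ disjoint random pairs and keeping a random member of each. If the $l$-set splits a pair, the parity is conditionally uniform. So $|K_x|$ is at most the probability that no pair is split.

Before each of the first $\lceil j/4\rceil$ draws, at least $l/2$ unused points lie inside the $l$-set and at least $n/4$ lie outside. Each of these pairs is thus split with conditional probability at least $l/(4n)$. This proves the first bound.

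The second bound, a variant of [1, Lemma 1], follows at once if $|x|\le n/2$. Otherwise $d$ is odd and $N_x=N-N_k$. Then $N_x\ge N/2$ if $kd/n\le1/2$, and $N_x\ge N(1-e^{-1/32})/2\ge N/70$ if not.

(b) We use the standard Cauchy estimate for Krawtchouk polynomials. The number $NK_x$ is the coefficient of $\zeta^d$ in $(1-\zeta)^{|x|}(1+\zeta)^{n-|x|}$. On $|\zeta|=r$, the AM–GM inequality bounds the modulus of this polynomial by
$$(1+r^2+2r|u|)^{n/2}\le e^{nr^2/2+nr|u|}.$$
For $r=(d/n)/(|u|+\sqrt{d/n})$, the exponent is at most $d$. Now divide by $r^dN\ge(rn/d)^d$.

(c) For $k=2$, use $K_2=(nK_1^2-1)/(n-1)$. For $k\ge3$, the pairing argument bounds $|K_x|$ by the probability that a uniform $k$-set splits none of $d$ fixed disjoint pairs.

Expose one element of the $k$-set. It must be unpaired or have its partner in the set; in the latter case expose the partner too. Then expose one further element, which must satisfy the same condition. Each of the two conditions has conditional probability at most $\frac{n-2d}{n-2}+\frac kn\le K_1+3/\sqrt n$.

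(d) At least $|x|N_1-|x|(|x|-1)\binom{n-2}{d-2}$ of the $d$-sets meet $x$ exactly once, and $\binom{n-2}{d-2}\le N_1d/n$. ∎

### Proof of Lemma 2

Fix a small $\eta>0$; the constants $A,c$ below do not depend on it. Except with probability $e^{-c_\eta M}$, we have $m\ge M/2$ and $|w-\theta m|\le\eta m$. Fix such an $m$. Let $f$ be the $\mathrm{Bin}(m,\theta)$ mass function, and let $w_0$ be the least $w$ with $\mu\ge1$.

On the range $|w-\theta m|\le3\eta m$, increasing $w$ by one multiplies $\mu$ by at least $1+c$, because $\mu\le A\nu$ and $\nu$ is increasing there. It multiplies $f$ by a factor in $[e^{-A\eta},e^{A\eta}]$.

If $|w_0-\theta m|>2\eta m$, then $\min\{\mu,1/\mu\}\le Ae^{-c\eta m}$ whenever $|w-\theta m|\le\eta m$. Otherwise $\min\{\mu,1/\mu\}\le Ae^{-c|w-w_0|}$ for these $w$. For small $\eta$ we then have
$$\sum_{|w-\theta m|\le\eta m}f(w)\min\{\mu,1/\mu\}\le Af(w_0),\qquad\Pr(\Gamma\mid m)\ge\sum_{0\le j\le1/\eta}f(w_0+j)\ge\frac{cf(w_0)}\eta.$$
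Since $f=O(m^{-1/2})$, we get $R=O(n^{-1/2})$. We also get $R\le A\eta\Pr(\Gamma)+Ae^{-c_\eta M}$. If $\alpha=0$, the last term is $o(\lambda)$, and we let $\eta\to0$. ∎

### Proof of Lemma 3

*The event $\mathcal F$.* We have $\Pr(m=0)\le e^{-M}=o(\lambda)$. There are at most $e^{IM/1400}$ near vectors. By (6) and Lemma 1(a), each one with $|x|>n/(10d)$ is a rival with probability at most $e^{-IM/700}$. Together these contribute $o(\lambda)$.

For $2\le k=|x|\le n/(10d)$, Lemma 1(d) gives $b^{N_x}\le e^{-0.9ak}$. If $a>\log^2n$, these vectors contribute at most $\sum_{k\ge2}(ne^{-0.9a})^k=o(e^{-a})$.

Suppose instead that $a\le\log^2n$, so that $d\le2\Delta=O(\log^2n)$. For $k>\sqrt n$,
$$\binom nke^{-0.9ak}\le(e\sqrt n\,e^{-0.9a})^k\le e^{-ak/4},$$
and these terms sum to $o(e^{-a})$. For $k\le\sqrt n$, Lemma 1(d) gives $b^{N_x}\le(2e^{-a})^k$. Therefore
$$\Pr(x\text{ is a linked rival})\le\sum_{E:\,|E\cap x|\ge2}\mathbb E\big[1\{\xi_E\ne0\}\gamma^{S(x)}\big]\le Ak^2\frac{\Delta d}n(2e^{-a})^k.$$
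Put $\Lambda=ne^{-a}=\lambda\sqrt\Delta/\kappa$. Either $\Lambda\le1$ or $\Delta=O(\log n)$, so $\Lambda=O(\sqrt{\log n})$. Summing over $x$ gives at most
$$A\frac{\Delta d}n\sum_{k\ge2}\frac{k^2(2\Lambda)^k}{k!}\le A\frac{\Delta d}n\Lambda^2e^{2\Lambda}\le\lambda n^{-1+o(1)}.$$
Pairs of nodes with $S_i,S_j\le0$ in a common hyperedge obey the same bounds as the term $k=2$, in both ranges of $a$. One only replaces $S(x)$ by $S_i+S_j$ and uses $\mathbb E\gamma^{2\xi_E}=1$.

*Far rivals.* Here $m=O(n)$ and $d\to\infty$. For independent hyperedges, each value of $Gx$ has probability at most $2^{-m}e^{m|K_x|}$. Hence
$$\Pr{}_*(\text{there is a far rival})\le\frac{2\mu}{|\Omega|}\sum_{x\text{ far}}e^{m|K_x|}.$$
We claim that $m|K_x|\le1+nu^2/4$ for all far $x$, where $u=1-2|x|/n$.

If $d\ge\log^2n$, this follows from Lemma 1(a). Otherwise, Lemma 1(b), together with $|K_x|\le1$ and $d\ge4$, gives $|K_x|\le A(u^4+d^2/n^2)$. This proves the claim for $|u|\le u_0$, where $u_0$ is a small constant. For $|u|>u_0$, Lemma 1(a) gives $m|K_x|\le me^{-\delta d/16}=o(n)$, which suffices.

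For uniform $x\in\mathbb F_2^n$, $u$ is an average of $n$ independent signs. With $\chi$ an independent standard normal variable,
$$\mathbb Ee^{nu^2/4}=\mathbb Ee^{\chi u\sqrt{n/2}}\le\mathbb Ee^{\chi^2/4}=\sqrt2.$$
As $u^2$ is invariant under complementation, the same bound holds for the average over $\Omega$. ∎

### Proof of Lemma 4

By the Bonferroni inequalities, $1-s_1$ lies between consecutive partial sums of
$$\sum_{r\ge1}(-1)^{r-1}\sum_{|J|=r}\ \prod_{i\in J}\varphi_i.\tag{18}$$

*Suppose that $a>\log^2n$.* Then $\lambda=O(1/n)$ and $n^2b^{N_2}=o(\lambda)$, so (6) and (18) give $\mathbb E(1-s_1)\sim\lambda$. It remains to bound $\mathbb E[(1-s_1)1_\Gamma]$. If $M/n\to\infty$, it is at most $\mathbb E\mu=o(\lambda)$ by (17). If $M=O(n)$, it is at most $2ne^{-c\Delta}\Pr(\Gamma)+o(\lambda)$ by (8) and (16). Both bounds suffice.

*Suppose that $a\le\log^2n$,* so that $d,\Delta=O(\log^2n)$. Since $\lambda$ is bounded, by (18) it suffices to prove, for each fixed $r$, that
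$$\mathbb E[\varphi_1\cdots\varphi_r1_{\Gamma^c}]=(\lambda/n)^r\big(\Pr(\Gamma^c)+o(1)\big).\tag{19}$$

Each $i\le r$ lies in $L=\binom{n-r}{d-1}=N_1(1-O(d/n))$ sets that contain no other node of $[r]$, and $b^L\sim e^{-a}$. The number $D_2$ of sampled hyperedges meeting $[r]$ at least twice is binomial with mean $O(\Delta d/n)$. As $\varphi_i\le\gamma^{S_i}$,
$$\mathbb E[\varphi_1\cdots\varphi_r1\{D_2\ge1\}]\le b^{rL}\,\mathbb E[\gamma^{-rD_2}1\{D_2\ge1\}]=O(e^{-ra}\Delta d/n)=o((\lambda/n)^r).$$
Given $D_2=0$, the variables $S_1,\dots,S_r$ are independent sums of $L$ marks. Hence (7) gives $\mathbb E[\varphi_1\cdots\varphi_r]\sim(\lambda/n)^r$.

The number $D_1$ of sampled hyperedges meeting $[r]$ is binomial with mean $O(\log^2n)$. Therefore
$$\Pr(D_1>\log^3n)\le e^{-\log^3n+O(\log^2n)}=o((\lambda/n)^r).$$
Condition on the marks of all sets meeting $[r]$, with $D_1\le\log^3n$. The pair $(m-w,w)$ is then an $O(\log^3n)$ shift of the corresponding counts among the other sets, whose expected number of samples is $M-O(\Delta)$.

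We use the bound $d_{\rm TV}(\mathrm{Bin}(L',p),\mathrm{Poisson}(L'p))\le p$, valid for every $L'$ [14]. Also, changing the mean or location of a Poisson variable of mean $\Theta(M)$ by $o(\sqrt M)$ changes its law by $o(1)$ in total variation. So both the conditional and the unconditional law of $(m-w,w)$ are within $o(1)$ of a pair of independent Poisson variables with means $(1-\theta)M$ and $\theta M$.

The conditional probability of $\Gamma^c$ is therefore $\Pr(\Gamma^c)+o(1)$, uniformly in the conditioning. This proves (19). ∎

### Proof of Lemma 5

We first prove a uniformity property for $\alpha>0$. Write $x_J=\sum_{i\in J}x_i$.

**(U)** *Fix $j$, and suppose that $\|x_J\|\ge\sqrt n-1$ and $\|x_J+y\|\ge\sqrt n-1$ for all nonempty $J\subset[j]$. On $\mathcal T$, under $\Pr_*$ and conditionally on $Gy$, every value of $(Gx_1,\dots,Gx_j)$ has probability $(1+o(1))2^{-jm}$, uniformly.*

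To see this, split the $d$-sets into two classes by the parity of $|E\cap y|$. By Lemma 1(a), each class is empty or has size at least $cN$. By Fourier inversion on $\mathbb F_2^{j+1}$ and Lemma 1(a), each parity pattern with respect to $x_1,\dots,x_j$ occupies a fraction $2^{-j}+O(e^{-c\sqrt n})$ of a nonempty class. Given $Gy$, hyperedges are drawn from prescribed classes without replacement, which changes these fractions by $O(m/N)$. Since $m\le n^2$ and $N\ge2^d$, multiplying over the $m$ draws proves (U).

Now put $t=-\frac N2\log b=IM/2+o(1)$. Then $b^{N_x}=e^{-t+tK_x}$ and $\lambda\ge e^{-t+tK_1}$.

By (7) and the equality in (17), $\mathbb E\mu/|\Omega|\ge ce^{-t}/\sqrt M$. By (8), the same holds with the expectation restricted to $\mathcal T$. On $\mathcal T$, Hoeffding's inequality gives $\mu/|\Omega|\le e^{-cn}$, so $\min\{1,\mu\}\ge e^{cn}\mu/|\Omega|$ for a small $c$. By (9), $\rho\ge e^{-t+cn}$. A weighted geometric mean of the two lower bounds gives
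$$\lambda+\rho\ge\exp\big(-t+(1-\alpha)tK_1+cn\big).$$

Every exceptional $x$ satisfies $K_x\le(1-\alpha)K_1+9/n$. If $\|x\|\ge2$, this follows from Lemma 1(c) and $K_1\to1-2\alpha$. Otherwise $d$ is odd, $x$ is $\mathbf 1$ or $\mathbf 1+\mathbf e_i$, and $K_x\le0$. There are $e^{o(n)}$ exceptional vectors, and $t/n=o(n)$. Consequently
$$\sum_{x\text{ exceptional}}b^{N_x}\le e^{-cn}(\lambda+\rho).$$
This bounds the probability of an exceptional rival. The sum includes $\binom n2b^{N_2}$, so by (6) it also bounds the probability that two unit vectors are rivals. With (18), it gives $\mathbb E(1-s_1)=\lambda+o(\lambda+\rho)$.

Finally, apply (16), and (U) with $j=1$ and $y=\mathbf e_i$. On $\mathcal T$, the conditional probability that a unit vector and a generic vector are both rivals is at most
$$2ne^{-c\Delta}\min\{1,2\mu\}\le e^{-cn}(1-g).$$
Averaging and using (8) completes the proof. ∎

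*Remark.* Let $d=n/2$ be odd and $M=Ln^2$ with $L$ fixed. A vector of weight $n-2$ has $K_x=1/(n-1)$, so (7) gives $P_e\ge ce^{-t+t/(n-1)}/\sqrt M$. On the other hand, $\lambda+\rho\le A2^ne^{-t}$ by (17). Thus (3) fails when $IL>2\log2$.

### Proof of Lemma 6

The bound $\mathbb E_*(1-s_2)\le2\mu$ follows from (U) and a union bound.

Given $m\ge c_0M$, the event $w<\theta m/2$ has probability $o(1)$, and $\min\{1,\mu\}$ is nondecreasing in $w$. By (9), the part of $\mathcal T$ with $w<\theta m/2$ therefore contributes $o(\rho)$ to both $\mathbb E(1-s_2)$ and $\rho$. In view of (8), it suffices to prove
$$\mathbb E_*(1-s_2)\sim1-g\tag{20}$$
along every sequence $(m,w)$ in $\mathcal T$ with $\beta:=w/m\ge\theta/2$. Recall that $\beta\le1/2-c$ on $\mathcal T$.

With $(U)_i$ denoting a falling factorial, we claim that for fixed $0\le i\le r$,
$$\mathbb E_*\big[(U)_i(U')_{r-i}\big]=(1+o(1))(\mu-\nu)^i\nu^{r-i}+O\Big(e^{-cn}\sum_{j=1}^{r-1}\mu^j\Big).\tag{21}$$
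Call a tuple $(x_1,\dots,x_r)$ *free* if $x_J$ is generic for every nonempty $J$. All but $|\Omega|^{r-1}e^{o(n)}$ tuples are free. By (U) with $y=\mathbf 0$, the free tuples give the main term of (21).

Consider a tuple of distinct generic vectors that is not free. After reordering, let $x_1,\dots,x_j$ be a maximal free subtuple, where $1\le j<r$. Each remaining vector has the form $x_J+y$ with $\emptyset\ne J\subset[j]$ and $\|y\|<\sqrt n$. There are $e^{o(n)}$ choices for all these pairs $(J,y)$. Fix them, and let $(J,y)$ be the pair belonging to $x_{j+1}$. Since the vectors are distinct, $|J|\ge2$ or $y\ne\mathbf 0$.

At most $|\Omega|^{j-1}e^{o(n)}$ choices of $x_1,\dots,x_j$ have a nonempty subsum with $\|\cdot\|<2\sqrt n$. By (U), they contribute at most $\mu^je^{o(n)}/|\Omega|$.

For every other choice, (U) applies with this $y$. The probability that $x_1,\dots,x_{j+1}$ are all rivals is then at most
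$$2\Big(\frac{\mu}{|\Omega|}\Big)^j\Pr\Big(\sum_{l\in J}v_l+(|J|+1)Z+Gy\in B\Big),$$
where the $v_l$ are uniform on $B$, independent of each other and of $Gy$.

The uniform law on $B$ is at most $m+1$ times the i.i.d. Bernoulli$(\beta)$ law. Indeed, each point of $B$ has Bernoulli probability at least $\beta^w(1-\beta)^{m-w}$, and $\binom mw\beta^w(1-\beta)^{m-w}\ge1/(m+1)$. At a cost $2(m+1)^r$, we may therefore give the $v_l$ i.i.d. Bernoulli$(\beta)$ coordinates, and $Gy$ i.i.d. Bernoulli$(q)$ coordinates, where $q=N_y/N$. The displayed vector then has independent coordinates.

- If $|J|\ge2$, each coordinate equals $1$ with probability at least $2\beta(1-\beta)$.
- If $|J|=1$, each equals $1$ with probability $\beta+q(1-2\beta)$, and $q\ge c$ by Lemma 1(a).

In both cases the probability is at least $\beta+c$. By Hoeffding's inequality, the vector lies in $B$ with probability at most $e^{-cm}$. Summing over the at most $|\Omega|^je^{o(n)}$ choices proves (21).

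We deduce (20) by passing to a subsequence of one of three types.

- *$\mu\to0$.* We have $|1-s_2-U-U'/2|\le(U+U')_2$. So (21) gives $\mathbb E_*(1-s_2)\sim\mu-\nu/2\sim1-g$.
- *$\mu$ and $\nu$ have finite positive limits.* By (21) and the method of moments, $(U,U')$ converges to a pair of independent Poisson variables with means $\lim(\mu-\nu)$ and $\lim\nu$. Hence $\mathbb E_*s_2\to\lim e^{-(\mu-\nu)}(1-e^{-\nu})/\nu=\lim g<1$.
- *$\mu\to\infty$.* By (21), $U+U'$ has mean $(1+o(1))\mu$ and variance $o(\mu^2)$. Thus $s_2\le1/(1+U+U')\to0$ in probability, while $g\le A/\mu\to0$.

Since $\nu\le\mu\le A\nu$, these types are exhaustive. ∎
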